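# Problem-Dependent Regret for Tabular Risk-Sensitive Reinforcement Learning Without Exponential Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret under the exponential utility in episodic tabular MDPs with deterministic rewards, $S$ states, $A$ actions, horizon $H$, $K$ episodes, and risk parameter $\beta$ with $|\beta|H\ge1$. The existing problem-dependent bound takes effect only after a burn-in exponential in $|\beta|H$. We remove this burn-in and show that the two risk attitudes then behave differently. Let $\chi_\pi$ be the coefficient of variation of the exponentiated return of policy $\pi$, let $\bar\chi$ be its maximum over Markov policies, and let $\chi_*$ be its value at an optimal policy.

For $\beta<0$, an algorithm with no prior knowledge has regret $\tilde O(\bar\chi\sqrt{SAHK}/|\beta|+(1+\bar\chi^2)SAH^2)$ for every $K$. Together with the trivial bound $HK$, this is minimax optimal up to logarithms for $8\le\bar\chi^2\le e^{|\beta|H/8}$, under mild size conditions. No bound in terms of $\chi_*$ alone avoids an exponential burn-in.

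For $\beta>0$, the optimal policy's coefficient suffices. Using policies that remember the accumulated reward, we obtain $\tilde O((1+\chi_*^2)\sqrt{SAH^3K})$ with no prior knowledge. A known bound on $\chi_*$ makes the coefficient of $\sqrt K$ linear in that bound. Without such knowledge, the square is unavoidable in any guarantee whose other factors are polynomial.

## 1 INTRODUCTION

In risk-sensitive reinforcement learning (RL) with the exponential utility (Howard and Matheson, 1972), a policy $\pi$ with total reward $R$ has value
$$V^\pi=\frac1\beta\ln\mathbb E_\pi e^{\beta R}.\tag{1}$$
The agent is risk-seeking if $\beta>0$ and risk-averse if $\beta<0$. The worst-case regret is exponential in $|\beta|H$ (Fei et al., 2020). It is therefore important to know whether a learner can avoid this cost on benign MDPs.

Hu and Leung (2023) took up this question. For sufficiently large $K$, and without prior knowledge of the MDP, they bound the regret by
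$$\tilde O\Big(\frac1{|\beta|}\max_h\{\Lambda_{h-1}c^*_{v,h+1}\}\sqrt{\max\{SA,H\}H^2K}\Big).\tag{2}$$
Here $c^*_{v,h+1}$ is a per-step coefficient of variation (CV) of the *optimal* exponential value function. The factor $\Lambda_{h-1}$ is a product of per-step ratios $\lambda$, each maximized over *all* policies. They ask whether $\lambda$ is necessary. Their proof also has additive terms exponential in $|\beta|H$, even on deterministic MDPs, so it does not give learning in polynomially many episodes.

These terms come from confidence intervals scaled to the range of $e^{\beta R}$. We use only *lower* confidence bounds on exponential values, which for nonnegative variables need no range. They are optimistic for a risk-averse agent and pessimistic for a risk-seeking one. We show that this asymmetry belongs to the problem itself. The table gives the smallest power of the CV that can multiply $\sqrt K$ in a regret bound whose other factors and terms are polynomial (Corollary 2).

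| | all policies, bound known | all policies, bound unknown | optimal policy, bound known | optimal policy, bound unknown |
|---|---|---|---|---|
| $\beta<0$ | 1 | 1 | impossible | impossible |
| $\beta>0$ | 1 | 2 | 1 | 2 |

Our contributions, for tabular MDPs with $|\beta|H\ge1$, are as follows.

1. We prove a perturbation inequality for the exponential Bellman equation (Lemma 3). It controls the relative error through a statistic $\kappa_\pi\le\chi_\pi$, with no dependence on the range or on $\lambda$.
2. For $\beta<0$, we prove a regret bound for every $K$ without prior knowledge (Theorem 1). Its CV coefficient is at most the square root of the one in (2). Both of its terms are optimal up to logarithms in the range of Theorem 3.
3. For $\beta>0$, we compete with any Markov policy at a cost that depends only on that policy's CV (Theorem 2). The policies played remember the accumulated reward.
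4. We show that neither advantage transfers to the other sign of $\beta$ (Theorems 4 and 5). Among bounds without exponential burn-in, the statistics $c^*_{v,h+1}$ alone suffice for $\beta>0$ and do not suffice for $\beta<0$.

### 1.1 Related Works

Regret bounds for (1) are given by Fei et al. (2020, 2021), Fei and Xu (2022), and Liang and Luo (2022). Their upper bounds carry a factor exponential in $|\beta|H$. Essakine and Vernade (2026) obtain the optimal worst-case exponential factor for best-policy identification. They observe that $\chi_\pi^2$ drives the leading term of their analysis, but their bonuses and final bound depend on the range of $e^{\beta R}$. Bahrami et al. (2026) close the corresponding exponential gap for discounted MDPs with a generative model.

Several of our tools are borrowed. Cassel et al. (2025) obtain optimism in bandits from a minimum of batch means, and Cassel and Rosenberg (2026) use a quantile variant in risk-neutral MDPs. The union bound over sample-count profiles in Lemma 2 is due to Zhang et al. (2024). Augmenting the state with the accumulated reward is classical (Bäuerle and Rieder, 2014). Passing from $\chi$ to $\kappa$ parallels marginalized importance sampling (Xie et al., 2019).

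In bandits, adapting to an unknown range or moment has a price (Hadiji and Stoltz, 2023; Genalti et al., 2024; Genalti and Metelli, 2026), which one-sided tail conditions can remove (Huang et al., 2022; Genalti et al., 2024). Theorem 4 uses the hidden rare reward from that literature, placed in the MDP construction of Domingues et al. (2021).

## 2 PRELIMINARIES

### 2.1 Episodic MDP

There are $d=SAH$ triples $x=(h,s,a)$. Each has an unknown deterministic reward $r_x\in[0,1]$ and an unknown next-state law $P_x$. We write $P_xf$ and $\mathbb V_xf$ for the mean and variance of $f$ under $P_x$. The initial state $s_1$ is fixed.

Before episode $k$, the learner selects, possibly at random, a deterministic policy $\pi^k$. This policy may depend on the history within the episode. "Markov policy" means deterministic Markov policy.

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\ln(SAHK(2+|\beta|)/\delta)$, where $\delta$ is the failure probability.

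### 2.2 Risk-sensitive Reinforcement Learning

We assume $|\beta|H\ge1$, since otherwise $e^{|\beta|H}$ is bounded by a constant. By backward induction, a Markov policy attains $V^*=\max_\pi V^\pi$. The regret is $\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi^k})$.

We define our statistics for any finite Markov chain $\xi_1,\dots,\xi_{H+1}$ with a fixed start and kernels $P_h$. Given positive functions $g_h$ and $\ell$, put
$$X=\ell(\xi_{H+1})\prod_{h\le H}g_h(\xi_h),\qquad Z_{H+1}=\ell,\qquad Z_h=g_hP_hZ_{h+1},$$
$$L_h=\frac{Z_{h+1}(\xi_{h+1})}{(P_hZ_{h+1})(\xi_h)},\qquad c_h^2=\mathrm{Var}(L_h\mid\xi_h),\qquad M_h=\prod_{i<h}L_i.$$
Then $M_h$ is a martingale with $M_1=1$ and $M_{H+1}=X/\mathbb EX$. Let $\rho_h=\mathbb E[M_h\mid\xi_h]$, and define
$$\chi^2=\frac{\mathrm{Var}X}{(\mathbb EX)^2}=\sum_h\mathbb E[M_h^2c_h^2],\qquad \kappa^2=\sum_h\mathbb E[\rho_h^2c_h^2].\tag{3}$$
Jensen's inequality gives $\kappa\le\chi$.

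For a Markov policy $\pi$, take $\xi_h=s_h$, $g_h=e^{\beta r}$ and $\ell=1$. This defines $Z_h^\pi$, $\chi_\pi$ and $\kappa_\pi$. A bar denotes the maximum over Markov policies, and a star denotes the value at any fixed optimal one.

In the notation of Hu and Leung, $L_h\le\lambda_{h+1}$ and $c_h\le c^\pi_{v,h+1}$. Also $L_H=1$, and the first reward is not random. Bounding $\mathbb EM_{H+1}^2$ either by $\max M_{H+1}$ or one step at a time gives
$$1+\chi_\pi^2\le\min\Big\{\Lambda_{H-1},\ e^{|\beta|(H-1)},\ \prod_{h<H}\big(1+(c^\pi_{v,h+1})^2\big)\Big\}.\tag{4}$$
They set $c^*_{v,H+1}=1$, so the coefficient in (2) is at least $\Lambda_{H-1}\ge1+\bar\chi^2$.

The statistic $\kappa$ can be exponentially smaller than $\chi$. Suppose that $P_x\le\theta P_{x'}$ for all triples $x,x'$ at the same step. Then $L_h\le\theta e^{|\beta|}$ and $\rho_h\le\theta^2e^{|\beta|}$, so $\bar\kappa^2\le H\theta^3e^{2|\beta|}$. In contrast, $\chi$ grows exponentially in $H$ already for nonconstant i.i.d. rewards.

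## 3 THE MINIMUM-OF-MEANS ALGORITHM FOR RISK-SENSITIVE RL

The algorithm minimizes the expectation of a positive loss. It carries a memory $y\in\mathcal Y_h$, which becomes $y\oplus r$ after reward $r$. The loss of an episode is $\ell(y_{H+1})\prod_hg(r_h)$.

- **For $\beta<0$,** the memory is a single point, $g(r)=e^{\beta r}$ and $\ell=1$. The loss is $e^{\beta R}$.
- **For $\beta>0$,** there is a parameter $\tau\ge1$. With $\eta=1/(128HK)$, we use
$$\mathcal Y_h=\eta\mathbb Z\cap[-\beta H-1,\beta(h-1)],\quad y\oplus r=y+\eta\lfloor\beta r/\eta\rfloor,\quad g=1,\quad \ell(y)=\frac1{1+e^y/\tau}.$$

Let $Y=\max_h|\mathcal Y_h|$, $D=d(\lfloor\log_2K\rfloor+1)$ and $B=\lceil13\ln(3DY/\delta)\rceil$. Suppose $x$ has been visited $N_x$ times. Let $m_x$ be the largest element of $\{0,1,2,4,\dots\}$ with $Bm_x\le N_x$. Split the first $Bm_x$ next states observed at $x$ into $B$ consecutive groups of size $m_x$, and set
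$$\mathcal L_xf=\min_{i\le B}\frac1{m_x+1}\sum_{s'\in\text{group }i}f(s').\tag{5}$$
If $m_x=0$, then $\mathcal L_x=0$, so the algorithm never needs an unobserved reward.

**Algorithm 1.** In each episode:

1. Set $W_{H+1}(s,y)=\ell(y)$. For $h=H,\dots,1$, with $x=(h,s,a)$, compute
$$W_h(s,y)=\min_a\ g(r_x)\,\mathcal L_x\big[W_{h+1}(\cdot,y\oplus r_x)\big].$$
2. If $\beta>0$, start from the smallest $y\in\mathcal Y_1$ with $W_1(s_1,y)\le(1+1/(4\tau))^{-1}$. The value $y=0$ always qualifies.
3. Play minimizing actions, updating the memory with the observed rewards.

The number of arithmetic operations is polynomial in $S,A,H,K,|\beta|$ and $\ln(1/\delta)$. For $\beta<0$, the policies are Markov and there is no tuning parameter.

A superscript $k$ refers to the start of episode $k$. Let $p_x^k$ be the probability that $\pi^k$ visits $x$. Let $Z_h^\circ(s,y)$ be the true minimal expected loss-to-go. The next two lemmas are proved in Appendices A and B.

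**Lemma 1 (Optimism).** *With probability at least $1-\delta/3$, we have $0\le W_h^k\le Z_h^\circ$ for all $k,h$.*

**Lemma 2 (Accuracy on average).** *With probability at least $1-2\delta/3$, there are numbers $\epsilon_x^k\ge0$ with the following properties. For all $k$, $x=(h,s,a)$ and $y\in\mathcal Y_{h+1}$, the function $f=W^k_{h+1}(\cdot,y)$ satisfies*
$$\mathcal L^k_xf\ge P_xf-\sqrt{\epsilon_x^k\mathbb V_xf}-\epsilon_x^kP_xf.\tag{6}$$
*The sums $U_k=\sum_xp_x^k\epsilon_x^k$ satisfy $\sum_kU_k=\tilde O(d)$.*

## 4 REGRET ANALYSIS

Unrolling (6) directly weights the error at step $h$ by $\rho_h$, which can be exponentially large. We instead damp this weight with a concave function and pass the relative error through a convex one. Concavity allows trajectories that reach the same state to be merged. Convexity pays for the variance of the error itself.

**Lemma 3 (Relative perturbation).** *In the chain setting of Section 2.2, let $0\le W_h\le Z_h$ and $W_{H+1}=\ell$. Suppose that functions $\epsilon_h\ge0$ satisfy*
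$$W_h\ge g_h\Big(P_hW_{h+1}-\sqrt{\epsilon_h\mathbb V_hW_{h+1}}-\epsilon_hP_hW_{h+1}\Big).$$
*Put $U=\mathbb E\sum_h\epsilon_h(\xi_h)$. Then, at the initial state,*
$$1-\frac{W_1}{Z_1}\le34\inf_{t\ge1}\Big(\frac{\kappa^2}t+tU\Big)\le68(\kappa\sqrt U+U).\tag{7}$$

*Proof.* Let $u_h=1-W_h/Z_h\in[0,1]$, $\phi(a)=a/(1+a)$ and $F(u)=u+u^2$.

Fix $h$ and the current state, and let $E$ denote expectation over the next state. Drop the index $h$ from $u,L,c,\epsilon$. Write $u'=u_{h+1}$, $\bar u=E[Lu']$ and $v=u'-\bar u$. Then $EL=1$, $E[Lv]=0$ and $|v|\le1$. We claim that, for every $a\ge0$,
$$\phi(a)F(u)\le E[\phi(aL)F(u')]+17(a^2c^2+\epsilon).\tag{8}$$
Set $\mathcal E=E[\phi(aL)v^2]$.

*The left side of (8).* Dividing the hypothesis by $Z_h$ gives $u\le\bar u+b$, where
$$b=\sqrt{\epsilon\,\mathrm{Var}(L(1-u'))}+\epsilon.$$
The centered version of $L(1-u')$ is $(L-1)(1-u')-v$. Its standard deviation is thus at most $c+\sqrt{Ev^2}$.

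If $L<1/2$, then $v^2\le4(L-1)^2$. If $L\ge1/2$, then $\phi(a)\le2\phi(aL)$. Using $\phi(a)\le\min\{a,1\}$, we get
$$\phi(a)b\le\sqrt\epsilon\,(3ac+\sqrt{2\mathcal E})+\epsilon.$$
Since $F$ is increasing and 3-Lipschitz on $[0,1]$,
$$\phi(a)F(u)\le\phi(a)F(\bar u)+9ac\sqrt\epsilon+3\sqrt{2\epsilon\mathcal E}+3\epsilon.\tag{9}$$

*The right side of (8).* Since $\phi''\ge-2$, we have $E\phi(aL)\ge\phi(a)-a^2c^2$. The identity
$$\phi(aL)-\phi(a)L=\phi(a)\phi(aL)(1-L),$$
together with $E[Lv]=0$ and Cauchy–Schwarz, gives $|E[\phi(aL)v]|\le ac\sqrt{\mathcal E}$. Expanding $F(u')=F(\bar u)+(1+2\bar u)v+v^2$ yields
$$E[\phi(aL)F(u')]\ge\phi(a)F(\bar u)-2a^2c^2-3ac\sqrt{\mathcal E}+\mathcal E.\tag{10}$$
Now (8) follows from (9), (10) and the inequalities
$$3\sqrt{2\epsilon\mathcal E}\le\tfrac12\mathcal E+9\epsilon,\qquad 3ac\sqrt{\mathcal E}\le\tfrac12\mathcal E+\tfrac92a^2c^2,\qquad 9ac\sqrt\epsilon\le\tfrac92(a^2c^2+\epsilon).$$

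*Summation.* Take $a=\rho_h/t$ and define $\Phi_h=\mathbb E[\phi(\rho_h/t)F(u_h(\xi_h))]$. The Markov property gives $\rho_{h+1}=\mathbb E[\rho_hL_h\mid\xi_{h+1}]$. By concavity of $\phi$, (8) implies
$$\Phi_h\le\Phi_{h+1}+17\,\mathbb E[\rho_h^2c_h^2/t^2+\epsilon_h].$$
We have $\Phi_{H+1}=0$ and $\Phi_1\ge u_1/(2t)$, which proves the first inequality in (7). For the second, take $t=\max\{1,\kappa/\sqrt U\}$, or let $t\to\infty$ if $U=0$. ∎

On the events of Lemmas 1 and 2, Lemma 3 applies to the chain $(s_h,y_h)$ generated by $\pi^k$. Indeed, $W^k\le Z^\circ$, and $Z^\circ$ is at most the loss-to-go of $\pi^k$. Let $y^k$ be the initial memory, $\mu_k$ the expected loss, and $\kappa_k$ the statistic (3) of this chain. Then
$$1-\frac{W_1^k(s_1,y^k)}{\mu_k}\le68(\kappa_k\sqrt{U_k}+U_k),\qquad\sum_kU_k=\tilde O(d).\tag{11}$$

## 5 MAIN RESULTS

The upper bounds are proved in Appendices C and D.

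**Theorem 1 (Risk-averse regret).** *Let $\beta\le-1/H$. For every MDP and every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le\tilde O\Big(\frac{\bar\kappa}{|\beta|}\sqrt{SAHK}+(1+\bar\kappa^2)SAH^2\Big).$$

**Theorem 2 (Risk-seeking regret).** *Let $\beta\ge1/H$ and $\tau\ge1$. There is an absolute constant $C_0$ such that, for every MDP and every $K$, each of the following holds with probability at least $1-\delta$.*

*(a) For all Markov policies $\pi$ with $C_0\chi_\pi^2\le\tau$, Algorithm 1 satisfies*
$$\sum_k(V^\pi-V^{\pi^k})\le\frac{CK\chi_\pi^2}{\beta\tau}+\tilde O(\tau SAH^2).$$

*(b) Algorithm 2 of Appendix D satisfies the same statement with $\kappa_\pi$ in place of $\chi_\pi$ and $S^2AH^3$ in place of $SAH^2$.*

*Both algorithms play policies that remember the rounded accumulated reward.*

Without prior knowledge, take $\tau=\max\{1,\sqrt{K/d}\}$ in (a). This gives
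$$\mathrm{Regret}(K)\le\tilde O\big((1+\chi_*^2)\sqrt{SAH^3K}\big).\tag{12}$$
When $K<d$ or $C_0\chi_*^2>\tau$, (12) follows from the trivial bound $HK$. In the same way, (b) gives $\tilde O((1+\kappa_*^2)\sqrt{S^2AH^4K})$.

If a bound $\chi_*\le\sigma$ is known, take $\tau=1+C_0\sigma^2+\sigma\sqrt{K/(\beta Hd)}$. This gives
$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{\beta H}\,\frac\sigma\beta\sqrt{SAHK}+(1+\sigma^2)SAH^2\Big).\tag{13}$$

**Corollary 1 (Worst case).** *Let $H\ge2$ and $|\beta|H\ge1$. For every MDP and every $K$, Algorithm 1, tuned as below when $\beta>0$, has regret $\tilde O(e^{|\beta|(H-1)/2}\sqrt{SAHK}/|\beta|)$ with probability at least $1-\delta$.*

*Proof.* By (4), $\sigma=e^{|\beta|(H-1)/2}$ bounds $\bar\chi$. Also $|\beta|H\le4\ln\sigma$. If $K<\sigma$, then $HK\le8\sigma\sqrt K/|\beta|$. Otherwise $|\beta|H\le4\ln K$. Apply Theorem 1 or (13), using $\min\{HK,\sigma^2dH\}\le H\sigma\sqrt{dK}$. ∎

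This is the order of the lower bound stated by Hu and Leung (2023, Eq. (2)), which they attain on a restricted class of MDPs.

The lower bounds are proved in Appendix E. All three assume **$S\ge6$, $A\ge2$ and $H\ge8\log_2S$**, and they concern expected regret.

**Theorem 3 (Known CV).** *Let $8\le\sigma^2\le e^{|\beta|H/8}$, with either sign of $\beta$. For every $K$ and every learner, some MDP with $\bar\chi\le\sigma$ forces regret at least*
$$c\min\Big\{HK,\ \frac\sigma{|\beta|}\sqrt{SAHK}+\sigma^2SAH^2\Big\}.$$

**Theorem 4 (Risk seekers pay for adaptation).** *Let $\beta>0$ and $d\le K\le e^{\beta H/4}$.*

*(a) Suppose a learner has regret at most $\sigma_0\sqrt{dK}/\beta$ on every deterministic MDP, where $\sigma_0\ge1$. If $\sigma\ge100\sigma_0$ and $\sigma^4d\le K$, then some MDP with $\bar\chi\le\sigma$ forces regret at least $c(\sigma^2/\sigma_0)\sqrt{dK}/\beta$.*

*(b) If a learner has regret at most $Q\cdot(1+\bar\chi^2)$ on every MDP of the given size, then $Q\ge c\sqrt{SAH^3K}$.*

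**Theorem 5 (One policy is not enough under risk aversion).** *Let $\beta<0$. For every $K$ and every learner, some MDP forces regret at least $\frac H{16}\min\{K,e^{|\beta|H/2}\}$, although $\chi_*=0$ and the optimal exponential value function has zero conditional variance at every triple.*

To state the table precisely, fix $\beta\ne0$ and one of the four statistics $\bar\chi,\bar\kappa,\chi_*,\kappa_*$. Call an exponent $a$ *attainable* if some learner has expected regret at most
$$q\cdot\big((1+\sigma)^a\sqrt K+(1+\sigma)^b\big)$$
for all $K$ and all MDPs with $|\beta|H\ge1$ whose statistic is at most $\sigma$. Here $b$ is a constant and $q$ is a polynomial in $S,A,H,\ln K$. In the known case the learner receives $\sigma$. In the unknown case, one learner must meet the bound for every $\sigma$.

**Corollary 2.** *For both $\chi$ and $\kappa$, the smallest attainable exponents are those in the table of Section 1.*

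*Proof.* Attainability follows from Theorems 1 and 2(b), with $\delta=1/(2K)$, and from $\kappa\le\chi$.

For the converses, fix $S=6$ and $A=2$. Set $\sigma=H^u$ and $K=H^v$, and let $H\to\infty$. Eventually $q\le H^{q_0}$, where $q_0$ does not depend on $u,v$. Choose $u$ large, and then choose $v$ large enough that $\sigma^4d\le K$ and the additive term is negligible.

Theorem 3 gives $\sigma=O(H^{q_0}\sigma^a)$. Since $u$ is arbitrarily large, $a\ge1$. For $\beta>0$ in the unknown case, Theorem 4(a) with $\sigma_0=H^{q_0+1}$ similarly gives $a\ge2$. For $\beta<0$, Theorem 5 rules out every optimal-policy bound already at $\sigma=0$. ∎

## 6 CONCLUSIONS

Problem-dependent regret bounds for the exponential utility need no exponential burn-in in tabular MDPs. A risk-averse learner adapts to the CV at logarithmic cost, but its regret must depend on suboptimal policies. A risk-seeking learner needs only the optimal policy's CV, but pays its square when no bound on it is known.

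Some polynomial gaps remain for $\beta>0$. Bound (13) exceeds Theorem 3 by a factor $\sqrt{\beta H}$, and using $\kappa_*$ in (12) costs a factor $\sqrt{SH}$. We also do not know whether Markov policies can attain (12), or whether model-free algorithms can attain our bounds.

## A PROOF OF LEMMA 1

Give each triple $x$ an independent tape of i.i.d. draws from $P_x$, read in order as $x$ is visited.

Feige (2006, Theorem 1) shows that independent nonnegative variables $X_i$ with means at most one satisfy
$$\Pr\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$
Fix a positive function $f$ and a group size $m\ge1$. Applying this inequality to $f(s')/P_xf$ in each group gives
$$\Pr(\mathcal L_xf>P_xf)\le(12/13)^B\le\frac\delta{3DY}.$$
Take a union bound over $x$, $m$ and the nonrandom functions $f=Z^\circ_{h+1}(\cdot,y)$. The case $m=0$ is trivial. Since $\mathcal L_x$ is monotone, backward induction gives $W_h^k\le Z_h^\circ$. ∎

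## B PROOF OF LEMMA 2

A *profile* is a vector $\mathbf m=(m_x)$ with entries in $\{0,1,2,4,\dots,2^{\lfloor\log_2K\rfloor}\}$. For a fixed profile, the function $W^{\mathbf m}_{h+1}$ computed by the algorithm depends only on the tapes at steps after $h$.

The realized profiles increase coordinatewise, so they lie in a maximal chain of the coordinatewise order. Every maximal chain has $D+1$ elements, and there are at most $d^D$ such chains.

Fix a maximal chain $\Gamma$. Let $t_x^\Gamma$ be the least $t\ge0$ such that every group average at $x$ of $f=W_{h+1}^{\mathbf m}(\cdot,y)$ is at least
$$P_xf-\sqrt{2t\,\mathbb V_xf/m_x}-tP_xf/m_x,$$
for all $y$ and all $\mathbf m\in\Gamma$ with $m_x\ge1$.

Because $f\ge0$, we have $P_xf-f\le P_xf$. The one-sided Bernstein inequality therefore gives, conditionally on the later tapes,
$$\Pr(t_x^\Gamma>t)\le N_0e^{-t},\qquad N_0=(D+1)BY.$$
So the conditional expectation of $e^{t_x^\Gamma/2}$ is at most $2\sqrt{N_0}$. The variables $t_x^\Gamma$ at one step are conditionally independent given the later tapes. Integrating out steps $1,\dots,H$ in turn yields
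$$\mathbb E\exp\Big(\tfrac12\sum_xt_x^\Gamma\Big)\le(2\sqrt{N_0})^d.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/3$, every $\Gamma$ satisfies
$$\sum_xt_x^\Gamma\le d\ln(4N_0)+2D\ln d+2\ln(3/\delta)=\tilde O(d).\tag{14}$$

Choose $\Gamma$ containing the realized profiles, and set $\epsilon_x^k=4(1+t_x^\Gamma)/(m_x^k+1)$. If $m_x^k\ge1$, then (6) holds because dividing by $m+1$ instead of $m$ costs at most a further $P_xf/(m+1)$. If $m_x^k=0$, the right side of (6) is nonpositive.

It remains to sum over episodes. Let $\zeta_k=\mathbb I[x\text{ is visited in episode }k]/(N_x^k+1)$, so that $\sum_k\zeta_k\le1+\ln K$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\sum_{j\le k}\big(\tfrac12\mathbb E[\zeta_j\mid\text{past}]-\zeta_j\big)$$
is a supermartingale. Hence, with probability at least $1-\delta/3$, every $x$ satisfies
$$\sum_k\frac{p_x^k}{N_x^k+1}\le2(1+\ln K)+2\ln(3d/\delta).\tag{15}$$
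Finally, $m_x^k+1\ge(N_x^k+1)/(2B)$. Combining this with (14) and (15) gives $\sum_kU_k=\tilde O(d)$. ∎

## C PROOF OF THEOREM 1

Work on the events of Lemmas 1 and 2, and let $u_k$ be the left side of (11). Here $\kappa_k\le\bar\kappa$. Lemma 1 gives
$$V^*-V^{\pi^k}\le-\frac{\ln(1-u_k)}{|\beta|}.$$

An episode with $u_k\le1/2$ costs at most $2u_k/|\beta|$. By (11) and Cauchy–Schwarz, these episodes together cost $\tilde O((\bar\kappa\sqrt{dK}+d)/|\beta|)$.

If $u_k>1/2$, then (11) forces $U_k\ge c/(1+\bar\kappa^2)$. There are therefore $\tilde O((1+\bar\kappa^2)d)$ such episodes, each costing at most $H$. Using $1/|\beta|\le H$ completes the proof. ∎

## D PROOF OF THEOREM 2

Fix a Markov comparator $\pi$, and put $z_\pi(y)=e^{y+\beta V^\pi}$. There is a grid point $y_\pi\in\mathcal Y_1$ with $z_\pi(y_\pi)\in[3/4,1]$.

### D.1 Part (a)

Work on the events of Lemmas 1 and 2. Define
$$\psi(w)=\frac w{1+w/\tau},\qquad \Xi=e^{y_{H+1}},\qquad\Psi(y)=\tau\big(1-W_1^k(s_1,y)\big).$$
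Then $\psi(\Xi)=\tau(1-\ell(y_{H+1}))$. Step 2 of Algorithm 1 selects the smallest $y$ with $\Psi(y)\ge\psi(1/4)$.

*The comparator.* From initial memory $y$, rounding gives
$$(1-H\eta)e^{y+\beta R}\le\Xi\le e^{y+\beta R}.$$
The function $\psi$ is 1-Lipschitz and satisfies $\psi''\ge-2/\tau$. So whenever $z_\pi(y)\le1$, Lemma 1 gives
$$\Psi(y)\ge\mathbb E_\pi\psi(\Xi)\ge\psi(z_\pi(y))-e_0,\qquad e_0=\frac{\chi_\pi^2}\tau+\frac1{128K}.$$
Taking $C_0\ge128$ ensures $e_0\le1/64$. Since $\psi(3/4)-\psi(1/4)>1/5$, we get $y^k\le y_\pi$. Consequently $z=\max\{1/4,z_\pi(y^k)\}$ lies in $[1/4,1]$ and satisfies $\Psi(y^k)\ge\psi(z)-e_0$.

*The policy played.* Let $\nu$ and $s^2$ be the mean and variance of $\psi(\Xi)$ under $\pi^k$. We have $\mu_k\le1$. Applying $\kappa\le\chi$ to the loss gives $\mu_k\kappa_k\le s/\tau$. Thus (11) yields
$$\nu\ge\Psi(y^k)-68(s\sqrt{U_k}+\tau U_k).$$
The inverse of $\psi$ has second derivative at least $2/\tau$. Its slope at $\psi(z)$ is $\theta=(1+z/\tau)^2\le4$. Therefore
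$$\begin{aligned}
e^{y^k+\beta V^{\pi^k}}\ge\mathbb E_{\pi^k}\Xi&\ge z+\theta(\nu-\psi(z))+s^2/\tau\\
&\ge z-4e_0-272(s\sqrt{U_k}+\tau U_k)+s^2/\tau\\
&\ge z-4e_0-C\tau U_k.
\end{aligned}\tag{16}$$
The last step absorbs the variance of the played policy, which is why only the comparator's CV remains.

*Summation.* Since $z\ge z_\pi(y^k)$ and $z\ge1/4$, (16) implies
$$e^{\beta(V^{\pi^k}-V^\pi)}\ge1-16e_0-4C\tau U_k.$$
If $4C\tau U_k\le1/4$, the episode costs at most $2(16e_0+4C\tau U_k)/\beta$. There are $\tilde O(\tau d)$ other episodes, each costing at most $H$. Summing and using $1/\beta\le H$ proves (a). ∎

### D.2 Part (b)

Let $\iota=S\ln(K+1)+\ln(2dK/\delta)$ and $\epsilon_x=\min\{2,\iota/N_x\}$, with $\epsilon_x=2$ if $N_x=0$. Let $\hat P_x$ be the empirical next-state law, and define
$$\mathcal H_xf=\min\Big\{P'f:\ P'\text{ a probability vector},\ \big\|\sqrt{P'}-\sqrt{\hat P_x}\big\|_2^2\le\epsilon_x\Big\}.$$
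This is a convex program. Set $\mathcal H_x=0$ if $N_x=0$. The operator is monotone, positively homogeneous and superadditive.

**Algorithm 2.** Use the memory of Algorithm 1, and put $\gamma=1088H\tau$. In each episode compute
$$J_{H+1}(s,y)=e^y,\qquad J_h(s,y)=\max_a\big\{46\gamma\epsilon_x+\mathcal H_x[J_{h+1}(\cdot,y\oplus r_x)]\big\}.$$
Start from the smallest $y\in\mathcal Y_1$ with $J_1(s_1,y)\ge1/4$, or from $0$ if there is none. Play maximizing actions.

*Concentration.* The method of types gives $\Pr(\mathrm{KL}(\hat P\|P)>t)\le(N+1)^Se^{-Nt}$ for $N$ samples (Cover and Thomas, 2006, Theorem 11.2.1). Also $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\mathrm{KL}(\hat P\|P)$. So with probability at least $1-\delta$, every visited $P_x$ is always feasible and (15) holds. Work on this event.

For a feasible $P'$, the vector $w=\sqrt{P'}-\sqrt{P_x}$ has $\|w\|_2^2\le4\epsilon_x$, and
$$P_xf-P'f=-\sum_{s'}\big(2w\sqrt{P_x}+w^2\big)(s')\,\big(f(s')-P_xf\big).$$
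Hence every $f\ge0$ satisfies
$$P_xf-4\sqrt{\epsilon_x\mathbb V_xf}-4\epsilon_xP_xf\le\mathcal H_xf\le P_xf.\tag{17}$$
This also holds at unvisited triples.

*The comparator.* With $x=(h,s,\pi_h(s))$, define $W_{H+1}=1$ and $W_h(s)=e^{\beta r_x}\mathcal H_xW_{h+1}$. Let $U=\mathbb E_\pi\sum_h\epsilon_{x_h}$. By (17), Lemma 3 applies with errors $16\epsilon_x$ and gives
$$W_1/Z_1^\pi\ge1-34\kappa_\pi^2/\tau-544\tau U.\tag{18}$$

Next let $f_h(s)=\mathbb E_\pi[\sum_{i\ge h}\epsilon_{x_i}\mid s_h=s]/(2H)\in[0,1]$, and recall $F(u)=u+u^2$. By (17),
$$\begin{aligned}
\mathcal H_xF(f_{h+1})&\ge F(P_xf_{h+1})+\mathbb V_xf_{h+1}-12\sqrt{\epsilon_x\mathbb V_xf_{h+1}}-8\epsilon_x\\
&\ge F(P_xf_{h+1})-44\epsilon_x\ \ge\ F(f_h(s))-46\epsilon_x.
\end{aligned}$$
Backward induction, using superadditivity, now gives
$$J_h(s,y)\ge e^{y-(H-h+1)\eta}W_h(s)+\gamma F(f_h(s)).$$
At the initial state, $\gamma F(f_1)\ge544\tau U$, which cancels the last term of (18). So whenever $z_\pi(y)\le1$,
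$$J_1(s_1,y)\ge z_\pi(y)-e_0,\qquad e_0=\frac{34\kappa_\pi^2}\tau+\frac1{128K}.$$
For large $C_0$, we have $e_0\le1/64$. As before, $y^k\le y_\pi$ and $J_1(s_1,y^k)\ge z-e_0$, where $z=\max\{1/4,z_\pi(y^k)\}$.

*The policy played.* Let $U_k=\sum_xp_x^k\epsilon_x^k$. The upper bound in (17) gives
$$J_1(s_1,y^k)\le e^{y^k+\beta V^{\pi^k}}+46\gamma U_k.$$
Thus the conclusion of (16) holds with $HU_k$ in place of $U_k$. By (15), $\sum_kHU_k=\tilde O(SHd)$. The summation in Part (a) completes the proof. ∎

## E PROOF OF THE LOWER BOUNDS

### E.1 Embedding a Bandit

The size conditions imply $H\ge21$. Let $n_0$ be the largest power of two with $2n_0+3\le S$. Use one waiting state, a complete binary tree with $n_0$ leaves, and three absorbing states. Any remaining states are unreachable.

The agent leaves the waiting state at a step of its choice, no later than $\lfloor H/4\rfloor$, and descends the tree deterministically. Its action at the leaf leads to a random absorbing state. Only absorbing states pay, and only during the last $G=\lfloor H/2\rfloor\ge0.47H$ steps. The agent is absorbed before these steps begin.

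An *arm* is a choice of departure time, leaf and leaf action. There are $N=n_0A\lfloor H/4\rfloor$ arms, with $\max\{10,d/40\}\le N\le d$. This construction realizes any $N$-armed bandit with three possible returns in $[0,G]$. Each deterministic policy selects one arm, and its $\chi$ is the CV of $e^{\beta R}$ for that arm.

Let $T_i$ count the pulls of arm $i$. If instances $0$ and $i$ differ only in that arm, then
$$\mathbb E_iT_i\le\mathbb E_0T_i+K\min\Big\{\mathrm{tv}\cdot\mathbb E_0T_i,\ \sqrt{\mathrm{kl}\cdot\mathbb E_0T_i/2}\Big\}.\tag{19}$$
Here tv and kl are the total variation distance and the divergence of the arm's law in instance $0$ from its law in instance $i$. The first bound follows by coupling the two runs until their first discrepancy. The second follows from the chain rule and Pinsker's inequality.

### E.2 Proof of Theorem 3

Use the returns $0$ and $G$, and call the one with larger $e^{\beta R}$ *heavy*. An arm with heavy probability $p>0$ has $\chi^2\le1/p$. Its value differs from that of the arm with $p=0$ by
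$$\ln\big(1+p(e^{|\beta|G}-1)\big)/|\beta|.$$

*The additive term.* Arms with $p=0$ and $p=1/\sigma^2$ differ in value by at least $G-H/8\ge H/3$. In instance $0$, all arms are of the worse type. In instance $i$, arm $i$ is of the better type.

Consider the first $K'=\min\{K,\lfloor N\sigma^2/4\rfloor\}$ episodes. Some arm has $\mathbb E_0T_i\le K'/N$, and (19) gives $\mathbb E_iT_i\le K'/2$. The regret in instance $i$ is therefore at least $HK'/6$. This also proves the whole theorem when $K<N\sigma^2$.

*The leading term.* Suppose $K\ge N\sigma^2$. In instance $0$, all arms have $p=2/\sigma^2$. In instance $i$, arm $i$ has heavy probability $p(1+\theta\,\mathrm{sign}\beta)$, where
$$\theta=\tfrac18\sqrt{N/(pK)}\le\tfrac18.$$
All arms have $\chi\le\sigma$, and $\mathrm{kl}\le2p\theta^2$. Since $p(e^{|\beta|G}-1)\ge1$, arm $i$ is better than the others by at least $\theta/(4|\beta|)$.

For an arm with $\mathbb E_0T_i\le K/N$, (19) gives $\mathbb E_iT_i\le K/2$. The regret is at least $K\theta/(8|\beta|)\ge c\sigma\sqrt{dK}/|\beta|$. Take whichever construction gives the larger bound. ∎

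### E.3 Proof of Theorem 4

*(a)* Put
$$\Delta=\frac{\sigma^2}{3600\sigma_0}\sqrt{\frac dK},\qquad n=\frac{100\sigma_0}\Delta\sqrt{\frac Kd}.$$
The hypotheses and $d\ge252$ give $\Delta\le1$ and $1\le n\le K/4$.

In the deterministic instance $0$, one arm has $e^{\beta R}=1+\Delta$ and all others have $e^{\beta R}=1$. Each inferior pull costs at least $\Delta/(2\beta)$, and there are at least $d/50$ inferior arms. The assumed guarantee therefore gives an inferior arm with $\mathbb E_0T_i\le n$.

In instance $i$, this arm instead has $e^{\beta R}=1+12n\Delta$ with probability $1/(4n)$, and $e^{\beta R}=1$ otherwise. This is feasible because $1+12n\Delta\le1+3K\le e^{\beta G}$. The arm has mean exponential return $1+3\Delta$, and $\chi^2\le36n\Delta^2=\sigma^2$.

Every other arm is now worse by at least $\Delta/(2\beta)$. By (19), $\mathbb E_iT_i\le K/2$. The regret is at least $K\Delta/(4\beta)$, as claimed.

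*(b)* Put $n=\sqrt{K/d}\in[1,e^{\beta H/8}]$. In the deterministic instance $0$, one arm returns $G/2$ and all others return $0$. If every inferior arm has $\mathbb E_0T_i>n/4$, then $Q\ge(N-1)nG/8\ge cH\sqrt{dK}$.

Otherwise, choose an inferior arm with $\mathbb E_0T_i\le n/4$, and let it return $G$ with probability $1/n$. Then $\bar\chi^2\le n$, and every other arm is worse by at least $G/2-H/8\ge H/10$. By (19), $\mathbb E_iT_i\le K/2$. Hence $2nQ\ge HK/20$, which gives the same conclusion. ∎

### E.4 Proof of Theorem 5

Use a good state paying $1$, a bad state paying $0$, and a rare state paying $1$. The agent starts in the good state. The first transition leads to the rare state with probability $p=e^{-|\beta|H/2}$, and to the good state otherwise. Apart from this transition, the good and bad states are absorbing.

Consider two MDPs. At the rare state of the first, action $1$ leads to the good state and all other actions lead to the bad state. In the second, the destinations are reversed.

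In both MDPs, the optimal return is $H$ surely. The only random transition is between two states of equal optimal value, so all the variances in the statement vanish.

A policy prescribing a wrong action at the rare state has regret at least
$$H-2-\frac{\ln(1/p)}{|\beta|}\ge\frac H4.$$
Every policy is wrong in one of the two MDPs, and the MDPs cannot be distinguished until the rare state is visited. The regret averaged over the two MDPs is thus at least
$$\frac H8\sum_{k=0}^{K-1}(1-p)^k\ge\frac H{16}\min\{K,1/p\}.\qquad∎$$
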